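# A Short Analysis of Linear Surrogate Models for Task Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to score training tasks is to regress a model's test loss on the indicators of random task subsets. Zhang, Duan, and Zhang (2026) describe the resulting coefficients as the gradient of the loss in the task weights plus two Hessian corrections, up to a Taylor error and a sampling error. Their argument solves the population normal equations, evaluates several covariances, and appeals to standard least squares theory for the sampling error. In this paper, we give a simpler, self-contained proof in two steps. First, we read off the coefficients from the identity $s_k^2=s_k$. Then, we control both errors with one application of Markov's inequality. The proof needs no normal equations, matrix inverses, or matrix concentration. It gives explicit constants and improves the factor $p^{-1}$ in the Taylor error to $p^{-1/2}$, where $p$ is the sampling probability.

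## 1 Introduction

When a model is trained on $K$ tasks, its test loss depends on which of them are included. Two tools are widely used to summarize this dependence. Influence functions (Koh and Liang, 2017) differentiate the loss with respect to the training weights. Linear surrogate models (Ilyas et al., 2022; Li et al., 2023) retrain on $m$ random subsets and fit an affine function to the outcomes. This leads to a basic question: *how do the fitted coefficients relate to the derivatives?*

The main theorem of Zhang et al. (2026), the proposition in their Section 3.1, answers this question. Let $F$ be the test loss as a function of the task weights, with gradient $g$ and Hessian $H$ at the all-ones vector $\mathbf 1$, and with third derivative bounded by $c_3$. If each task is kept independently with a fixed probability $p$, then with probability $1-\delta$ the fitted coefficients satisfy

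$$
\Big\|\hat\beta-g-(p-1)H\mathbf 1-\tfrac{1-2p}{2}\operatorname{diag}(H)\Big\|
\lesssim c_3K^{3/2}p^{-1}+\sqrt{\frac{K+\log(1/\delta)}{m}}. \tag{1}
$$

Their proof passes through the population minimizer $\beta^\star$. It derives a covariance formula for $\beta^\star$ and evaluates it on each term of a Taylor expansion. The bound on $\hat\beta-\beta^\star$ is then stated without proof. The usual way to supply it takes two concentration theorems, one for the smallest eigenvalue of the sample covariance matrix and one for a sum of random vectors (Oliveira, 2016).

In this paper, we compare $\hat\beta$ directly with the vector in (1). On the Boolean cube, that vector is the linear part of the Taylor polynomial written in centered coordinates. What is left of $F$ is nearly orthogonal to every affine function, so its fitted coefficients should be small. We prove this by averaging an exponential of the empirical loss over a ball. The average has small expectation, and a large minimizer would force it to be large. This step is an elementary form of the smoothing method of Audibert and Catoni (2011) and Oliveira (2016).

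Together, the two steps give a *complete proof of (1) from scalar inequalities alone*. It consists of the identity in Section 3.2 and Appendices A.1 and A.2. Separately, Section 4 examines three conventions that (1) leaves implicit: the norm of the third derivative, the scale of $F$, and the number of samples.

## 2 Preliminaries

**Problem setup.** A subset of tasks is a vector $s\in\{0,1\}^K$, and $F(s)$ is the resulting test loss. For derivatives to make sense, $F$ is defined and three times continuously differentiable on $[0,1]^K$. With $g=\nabla F(\mathbf 1)$ and $H=\nabla^2F(\mathbf 1)$, write

$$
F=T+\mathcal E,\qquad T(s)=F(\mathbf 1)+g^\top(s-\mathbf 1)+\tfrac12(s-\mathbf 1)^\top H(s-\mathbf 1).
$$

Like the proof of Zhang et al. (2026), we use the bound on the third derivative in the form

$$
|\mathcal E(s)|\le \tfrac{c_3}{6}\|s-\mathbf 1\|^3\qquad\text{for all } s\in\{0,1\}^K, \tag{2}
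$$

where $\|\cdot\|$ is the Euclidean norm. By Taylor's theorem, (2) holds when $\nabla^3F$ has operator norm at most $c_3$. Entrywise bounds are covered in Section 4.

**Linear surrogate models.** Fix $p\in(0,1)$. Let $s,s^{(1)},\dots,s^{(m)}$ be independent vectors with independent Bernoulli$(p)$ coordinates. The surrogate $(\hat\alpha,\hat\beta)$ minimizes

$$
\hat R(\alpha,\beta)=\frac1m\sum_{i=1}^m\big(F(s^{(i)})-\alpha-\beta^\top s^{(i)}\big)^2.
$$

**Standardized features.** Let $\sigma=\sqrt{p(1-p)}\le 1/2$ and $d=K+1$. Define

$$
x=\frac{s-p\mathbf 1}{\sigma},\qquad \phi=\phi(s)=(1,x)\in\mathbb R^d .
$$

Then $\mathbb E[\phi\phi^\top]=I$, and every entry of $\phi$ is at most $1/\sigma$ in absolute value. For $\delta\in(0,1)$, set

$$
\varepsilon=\frac{70}{\sigma}\sqrt{\frac{d\log(4/\sigma)+\log(1/\delta)}{m}}. \tag{3}
$$

Up to a factor depending only on $p$, this is the last term of (1).

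## 3 Methods

In this section, we state the result and describe the two steps of its proof.

### 3.1 Characterizing the surrogate coefficients

**Second-order characterization.** Define the target vector and the pairwise interaction term by

$$
b=g+(p-1)H\mathbf 1+\tfrac{1-2p}{2}\operatorname{diag}(H),
\qquad
Q(s)=\sum_{j<k}H_{jk}(s_j-p)(s_k-p).
$$

Let $M$ be the maximum of $|Q|$ on $\{0,1\}^K$.

**Proposition 3.1.** *Assume (2), and let $m$ be large enough that $\varepsilon\le1$. With probability at least $1-\delta$, the minimizer of $\hat R$ is unique and*

$$
\|\hat\beta-b\|\le 3c_3K^{3/2}p^{-1/2}+M\varepsilon. \tag{4}
$$

This gives (1), and $c_3$ need not be small. The proof is in Appendix A.1.

**Remark.** For a bounded loss, $M$ hides no further dependence on $K$. If $F$ maps $\{0,1\}^K$ into $[0,1]$, the right side of (4) is at most $5c_3K^{3/2}p^{-1/2}+4\varepsilon$ (Appendix A.3).

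**Connection to influence functions.** The gradient $g$ is the vector of influences obtained by infinitesimally up-weighting each task. If $H$ has spectral norm at most $c_2$, then both $H\mathbf 1$ and $\operatorname{diag}(H)$ have norm at most $c_2\sqrt K$. The triangle inequality gives the following.

**Corollary 3.2.** *If in addition $H$ has spectral norm at most $c_2$, then on the event of Proposition 3.1,*

$$
\|\hat\beta-g\|\le\big(1-p+|\tfrac12-p|\big)c_2\sqrt K+3c_3K^{3/2}p^{-1/2}+M\varepsilon.
$$

### 3.2 Reading off the linear part

Put $y=s-p\mathbf 1$. Substituting $s-\mathbf 1=y+(p-1)\mathbf 1$ into $T$ gives

$$
T(s)=\text{const}+\big(g+(p-1)H\mathbf 1\big)^\top y+\tfrac12\sum_kH_{kk}y_k^2+Q(s).
$$

On the Boolean cube $s_k^2=s_k$, which says that $y_k^2=(1-2p)y_k+\sigma^2$. The diagonal terms are therefore affine, and for some constant $a$,

$$
F(s)=a+b^\top s+Q(s)+\mathcal E(s)\qquad\text{for all } s\in\{0,1\}^K. \tag{5}
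$$

### 3.3 Controlling the fit by averaging over a ball

By (5), the error $\hat\beta-b$ is the slope obtained by fitting $Q+\mathcal E$. The next lemma bounds such a fit. It does not require exact orthogonality, so it handles the Taylor error and the sampling error together.

**Lemma 3.3.** *Let $r:\{0,1\}^K\to[-B,B]$, and suppose $\varepsilon\le1$. With probability at least $1-\delta$, every minimizer $\hat v\in\mathbb R^d$ of $\sum_{i=1}^m\big(r(s^{(i)})-v^\top\phi(s^{(i)})\big)^2$ satisfies*

$$
\|\hat v\|\le16\,\big\|\mathbb E[r\phi]\big\|+\sigma B\varepsilon. \tag{6}
$$

The idea is that a distant minimizer produces a whole ball of vectors whose empirical loss is, on average, well below its expectation. Each fixed vector is exponentially unlikely to behave this way, and comparing volumes costs only a factor $(4/\sigma)^d$. The proof is in Appendix A.2.

## 4 Examples

We now consider three questions about the statement of (1): which norm bounds the third derivative, whether the constant can be independent of $F$, and how many samples are needed. The proof of Proposition 3.1 does not use this section.

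**The norm of the third derivative.** Zhang et al. (2026) phrase their assumption in terms of partial derivatives, while their proof uses a Euclidean remainder bound as in (2). The two readings give the same claim if constants may depend on $K$. Otherwise, (1) is false under the entrywise reading, and our argument gives the best exponent that does hold. Write $\operatorname{osc}(f)$ for the maximum minus the minimum of $f$ on $\{0,1\}^K$.

**Proposition 4.1.** *Suppose all third partial derivatives of $F$ are at most $c_3$ in absolute value on $[0,1]^K$, and $\varepsilon\le1$. With probability at least $1-\delta$,*

$$
\|\hat\beta-b\|\le8c_3K^{5/2}+\operatorname{osc}(F-b^\top s)\,\varepsilon.
$$

*For $F(s)=\frac{c_3}{6}\big(\sum_ks_k-K\big)^3$, almost surely $\lim_{m\to\infty}\|\hat\beta-b\|\ge\frac{c_3}{2}(1-p)^2(K-1)^2\sqrt K$.*

The proof is in Appendix A.4.

**The scale of $F$.** Take $K=2$, $p=1/2$, and $F=Ax_1x_2$ with $A\neq0$. Then $\mathcal E=0$ and $b=\beta^\star=0$. Let $m$ be odd, and let bars denote sample means.

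If $\hat\beta=0$, the sample covariances of $F$ with $x_1$ and $x_2$ vanish. This means that $\bar x_2=\bar x_1\cdot\overline{x_1x_2}$ and $\bar x_1=\bar x_2\cdot\overline{x_1x_2}$. Since $\bar x_1\ne0$, we get $|\overline{x_1x_2}|=1$, so the two features are proportional on the sample and the minimizer is not unique.

A unique $\hat\beta$ is therefore nonzero, and it is proportional to $A$. So the sampling term must carry a factor that scales with $F$. The factor $\|\beta^\star\|$ used in the last step of the original proof vanishes here and does not suffice. We use $M$ in its place.

**The number of samples.** The set of minimizing slopes is unbounded if $m\le K$. It is also unbounded if every sample equals $\mathbf 1$, which has probability $p^{Km}$, or merely if every sample contains task 1, which has probability $p^m$. Thus $\hat\beta$ is well defined with probability $1-\delta$ only if $m>K$ and $m\ge\log(1/\delta)/\log(1/p)$. Up to a factor depending on $p$, this is our condition $\varepsilon\le1$.

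When $\varepsilon>1$ and the minimizer is unique, (1) still holds with a constant depending on $F$ and $p$. Indeed, the least squares solution of a system with full column rank is a convex combination of the solutions of its nonsingular square subsystems (a result going back to Jacobi; see Chan, 1992). The cube has finitely many such subsystems, so $\|\hat\beta-b\|\le C_{F,p}\le C_{F,p}\,\varepsilon$.

## 5 Related Work

The closest work is Zhang et al. (2026). The statement (1), the formula for $b$, and the Taylor expansion at $\mathbf 1$ are theirs. We know of no other proof of (1). Our proof draws on two further lines of work.

The first line studies affine approximation on the cube. Hammer and Holzman (1992) identify the best slopes with Banzhaf values, and Marichal and Mathonet (2011) extend this to product measures. Saunshi et al. (2023) express population datamodels through degree-one $p$-biased Fourier coefficients. In that language, (5) is the Fourier expansion of a quadratic, and the rule for $y_k^2$ is standard (O'Donnell, 2014). A related Taylor calculation for subsets of a fixed size appears in SCALE (2026). The Fourier characterization would shorten the computation of $\beta^\star$ in the original proof, but it leaves the sampling error open.

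The second line studies least squares with random design. Li et al. (2023) and Liu et al. (2024) give sample complexity bounds for regression on random subsets. Audibert and Catoni (2011), Hsu et al. (2014), and Oliveira (2016) treat general designs, and the rate in Lemma 3.3 is familiar from their work. We take the idea of smoothing a quadratic process, at the cost of a trace term, from the PAC-Bayesian arguments of Audibert and Catoni and of Oliveira. Oliveira applies it to the sample covariance matrix, with a truncation step, and bounds the noise vector by a separate argument. We apply it once to the excess loss and use uniform measures on balls, so relative entropy becomes a ratio of volumes. Reducing to a sphere by convexity is also standard (see, e.g., Mendelson, 2015).

One limitation is that we have not optimized the numerical constants or the dependence of $\varepsilon$ on $p$. The general theory can also replace the supremum $M$ by moment quantities, through a longer argument.

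## 6 Conclusion

We gave an elementary proof of the second-order characterization of linear surrogate models. The Hessian corrections come from recentering the Taylor polynomial and reducing squares on the cube. One averaging argument then bounds the distance from the fitted coefficients to this corrected gradient.

## A Complete Proofs

### A.1 Proof of Proposition 3.1

Let $r=Q+\mathcal E$ and $\eta=c_3K^{3/2}/6$. If $z\in[0,1]$ is the fraction of zero coordinates of $s$, then (2) says that $|\mathcal E|\le\eta z^{3/2}$. Hence

$$
|r|\le M+\eta,\qquad \mathbb E[\mathcal E^2]\le\eta^2\,\mathbb E[z]=\eta^2(1-p).
$$

For $j\ne k$, each product $x_jx_k$ or $x_jx_kx_l$ contains some coordinate exactly once, and so has mean zero. Thus $\mathbb E[Q\phi]=0$. By Cauchy–Schwarz,

$$
\big\|\mathbb E[r\phi]\big\|=\max_{\|v\|=1}\mathbb E\big[\mathcal E\cdot v^\top\phi\big]\le\eta\sqrt{1-p}.
$$

By (5), $F(s)-\alpha-\beta^\top s=r(s)-v^\top\phi(s)$ under a bijective change of variables $(\alpha,\beta)\mapsto v$, in which the last $K$ entries of $v$ are $\sigma(\beta-b)$. By Lemma 3.3, with probability at least $1-\delta$, every minimizer satisfies

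$$
\|\hat\beta-b\|\le\frac{16\eta}{\sqrt p}+(M+\eta)\varepsilon\le\frac{17\eta}{\sqrt p}+M\varepsilon.
$$

This implies (4). On the same event, the minimizers $\hat v$ form a bounded affine subspace, which must be a single point. ∎

### A.2 Proof of Lemma 3.3

We may assume $B>0$, since the case $B=0$ follows by letting $B\downarrow0$. Rescale $r$ and $B$ so that the right side of (6) equals 1. Then $\|\mathbb E[r\phi]\|\le1/16$ and $B\le1/(\sigma\varepsilon)$. Define the excess loss and its sample mean by

$$
D_v=(r-v^\top\phi)^2-r^2=(v^\top\phi)^2-2r\,v^\top\phi,
\qquad
L(v)=\frac1m\sum_{i=1}^mD_v(s^{(i)}).
$$

Put $\lambda=(\sigma\varepsilon/35)^2$, so that (3) reads $(\sigma/4)^de^{\lambda m/4}=1/\delta$. Let $J$ be the average of

$$
\exp\big(\lambda m\,(\|v\|^2-L(v))\big)
$$

over the ball $\{\|v\|\le2\}$ in $\mathbb R^d$.

**The expectation of $J$ is small.** Fix $v=(v_0,\dots,v_K)$ in this ball. Since $\mathbb E[x_k^4]\le\sigma^{-2}$ and $3\le\sigma^{-2}$,

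$$
\mathbb E(v^\top\phi)^4\le8v_0^4+8\Big(\sum_{k\ge1}v_k^4\,\mathbb E[x_k^4]+3\sum_{\substack{j,k\ge1\\ j\ne k}}v_j^2v_k^2\Big)\le\frac{8\|v\|^4}{\sigma^2}.
$$

Therefore, using $\varepsilon\le1$,

$$
\mathbb E[D_v]\ge\|v\|^2-\frac14,
\qquad
\mathbb E[D_v^2]\le2\,\mathbb E(v^\top\phi)^4+8B^2\|v\|^2\le\frac{288}{(\sigma\varepsilon)^2}\le\frac1{4\lambda}.
$$

We have $-\lambda D_v\le\lambda B^2\le1$, and $e^t\le1+t+t^2$ for all $t\le1$. It follows that

$$
\mathbb E\big[e^{-\lambda D_v}\big]\le1-\lambda\|v\|^2+\lambda/2\le e^{-\lambda\|v\|^2+\lambda/2}.
$$

Multiplying over the $m$ independent samples and averaging over $v$ gives $\mathbb E[J]\le e^{\lambda m/2}$.

**A large minimizer makes $J$ large.** Fix a sample for which some minimizer has $\|\hat v\|>1$, and let $u=\hat v/\|\hat v\|$. Since $L$ is convex and $L(\hat v)\le L(0)=0$, we have $L(u)\le0$.

Let $w$ be uniform on the ball of radius $\sigma/2$ about the origin. By symmetry, $\mathbb E[w]=0$ and $\mathbb E_w(w^\top\phi)^2\le\frac{\sigma^2}{4d}\|\phi\|^2\le\frac14$. Hence

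$$
\mathbb E_w\|u+w\|^2\ge1,
\qquad
\mathbb E_wL(u+w)=L(u)+\frac1m\sum_{i=1}^m\mathbb E_w\big(w^\top\phi(s^{(i)})\big)^2\le\frac14.
$$

The ball of radius $\sigma/2$ about $u$ lies in $\{\|v\|\le2\}$ and fills a fraction $(\sigma/4)^d$ of its volume. Jensen's inequality on this smaller ball gives

$$
J\ge(\sigma/4)^d\,e^{3\lambda m/4}=e^{\lambda m/2}/\delta.
$$

By Markov's inequality, this has probability at most $\delta$. ∎

### A.3 Proof of the remark on bounded losses

We use the multilinear extension of Owen (1972). Fix a vertex $s$. For $t\in[0,1]$, let $h(t)$ be the mean of $T$ when its arguments are independent Bernoulli variables with means $p+t(s_k-p)$.

By (5), $h(t)$ equals $t^2Q(s)$ plus an affine function of $t$. Thus $Q(s)=2\big(h(0)-2h(\tfrac12)+h(1)\big)$. Each $h(t)$ is an average of values of $T$ at vertices, so with $\eta$ as in Appendix A.1,

$$
M\le4\operatorname{osc}(T)\le4\operatorname{osc}(F)+8\eta\le4+\tfrac43c_3K^{3/2}.
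$$

Substituting this into (4) and using $\varepsilon\le1$ proves the remark. ∎

### A.4 Proof of Proposition 4.1

Write $s^{k\to c}$ for $s$ with coordinate $k$ set to $c$. For any function $f$ on the cube, averaging over $s_k$ gives

$$
\mathbb E[fx_k]=\sigma\,\mathbb E\big[f(s^{k\to1})-f(s^{k\to0})\big]. \tag{7}
$$

For the upper bound, take $r=Q+\mathcal E-\mathbb E[\mathcal E]$, which only shifts the intercept in (5). Since $r$ has mean zero, $|r|\le\operatorname{osc}(F-b^\top s)$. The function $\partial_k\mathcal E$ is the first-order Taylor remainder of $\partial_kF$, so $|\partial_k\mathcal E|\le c_3K^2/2$ on $[0,1]^K$. By (7) and $\mathbb E[Q\phi]=0$, we obtain $\|\mathbb E[r\phi]\|\le\sigma c_3K^{5/2}/2$. Now apply Lemma 3.3 as in Appendix A.1.

In the example, all third partial derivatives equal $c_3$, while $g$, $H$, and $b$ vanish. By the law of large numbers, $\hat\beta_k\to\mathbb E[Fx_k]/\sigma$ almost surely. Let $N$ count the zeros of $s$ outside coordinate $k$. By (7), the limit equals

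$$
\frac{c_3}{6}\,\mathbb E\big[(N+1)^3-N^3\big]\ge\frac{c_3}{2}(\mathbb E N)^2=\frac{c_3}{2}(1-p)^2(K-1)^2.
$$

This holds for each of the $K$ coordinates, which gives the lower bound. ∎
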